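# Supported rules and the worst case of support-driven answer set search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The support-driven coloring strategies of Konczak, Linke and Schaub reach an answer set of a normal logic program with at most $s$ choices, where $s$ counts the rules whose positive body holds in that answer set. We ask whether the resulting bound $2^s$ on the search can be improved, in the way that $2^n$ improves to $3^{n/3}$ for programs with $n$ rules. We show that the largest possible number of answer sets with at most $s$ supported rules each is $\Theta(2^s/\sqrt s)$. Our main construction shows that the base 2 is needed even if positive bodies have at most two atoms. With at most one positive atom per body, the base is at most $1.98$. If two or more positive atoms are allowed and negative bodies have at most $q$ atoms, the base is $2-2^{-\Theta(q)}$. Under the Strong Exponential Time Hypothesis, the base 2 is also optimal for deciding whether such an answer set exists.

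**Keywords:** answer set programming, support-driven computation, extremal programs, lower bounds

## 1 Introduction

An answer set solver can postpone every decision about a rule until the rule's positive body has been derived. Konczak, Linke and Schaub (2006) formalize this idea by *support-driven* colorings of rule dependency graphs. They point out that the number of choices is then limited by the number of supported rules, which may be far below the size of the program. The same principle underlies lazy grounding, where rules are instantiated as they become supported (Lefèvre and Nicolas 2009; Dal Palù et al. 2009; Weinzierl 2017).

Since a choice has two outcomes, the answer sets that support at most $s$ rules are all found in a search tree with at most $2^s$ leaves. This estimate ignores propagation, and there is good reason to expect a better one. Cholewiński and Truszczyński (1999) proved that a program with $n$ rules has $O(3^{n/3})$ answer sets, and that a search of this order finds them. For programs without positive body atoms we have $s=n$, so the base there is $3^{1/3}\approx1.442$.

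We determine for which bounds on the positive and negative body lengths the number of answer sets has a base below 2. Two positive atoms per body already force the base 2, and one does not. A bound $q$ on the negative bodies lowers the base, but only by an amount exponentially small in $q$. Our lower bounds count answer sets, so they apply to enumeration with any propagation operator, heuristic or learning scheme. A reduction gives a conditional lower bound for the decision problem.

Section 2 fixes notation. Section 3 treats programs with bodies of any length, and Section 4 contains the main results, on short bodies. Section 5 turns to the decision problem. Related work is discussed in Section 6, and Section 7 concludes. Appendix A lists auxiliary results, Appendix B contains the central construction, and Appendix C gives the remaining proofs.

## 2 Definitions and notation

A (normal) *logic program* $\Pi$ is a finite set of propositional rules
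$$a_0\leftarrow a_1,\dots,a_i,\ \mathit{not}\ a_{i+1},\dots,\mathit{not}\ a_j .$$
For such a rule $r$, let $\mathit{head}(r)=a_0$, $\mathit{body}^+(r)=\{a_1,\dots,a_i\}$ and $\mathit{body}^-(r)=\{a_{i+1},\dots,a_j\}$. We call $\Pi$ a *$(p,q)$-program* if all positive bodies have at most $p$ atoms and all negative bodies at most $q$. Either bound may be $\infty$. A program without negation is *basic*. The size of $\Pi$ is written $\|\Pi\|$.

Given a set $X$ of atoms, a rule $r$ is *supported* if $\mathit{body}^+(r)\subseteq X$, and *blocked* if $\mathit{body}^-(r)\cap X\ne\emptyset$. It is *generating* if it is supported and not blocked. The set $X$ is an *answer set* iff it consists of the heads of its generating rules, and these rules can be ordered so that each positive body contains only heads of earlier rules. No answer set properly contains another (Gelfond and Lifschitz 1988).

A *coloring* $C=(C_\oplus,C_\ominus)$ is a pair of disjoint sets of rules. It is *admissible* if it is total and $C_\oplus$ is the set of generating rules of an answer set. The choice operator $\mathcal D$ of Konczak et al. gives one of the two colors to an uncolored rule $r$ with $\mathit{body}^+(r)\subseteq\mathit{head}(C_\oplus)$. Their strategy VI alternates $\mathcal D$ with a polynomial-time propagation operator $(\mathcal{PV})^*$. We need only two properties of this operator. It preserves the admissible extensions of a coloring, and its result is either total or admits a choice by $\mathcal D$.

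## 3 Supported rules

**Definition 3.1.** Let $X$ be an answer set of a logic program $\Pi$. The *support size* of $X$ is
$$s(X)=|\{r\in\Pi\mid \mathit{body}^+(r)\subseteq X\}|.$$

**Example 1.** Consider the six rules obtained for $(i,j)=(1,2)$ and $(i,j)=(2,1)$ from
$$a_i\leftarrow \mathit{not}\ b_j,\mathit{not}\ c_j\qquad b_i\leftarrow a_i,\mathit{not}\ c_i,\mathit{not}\ a_j\qquad c_i\leftarrow a_i,\mathit{not}\ b_i,\mathit{not}\ a_j .$$
The four answer sets $\{a_i,b_i\}$ and $\{a_i,c_i\}$ have support size 4. The answer set $\{a_1,a_2\}$ has support size 6.

Our starting point makes the observation of Konczak et al. (2006, Section 5.4) explicit.

**Theorem 3.1.** *Let $\Pi$ be a logic program. Run strategy VI with any selection of rules, try both colors at each choice, and abandon a branch that needs more than $s$ choices.*

*Then, the search tree has at most $2^s$ leaves, and it contains every answer set $X$ with $s(X)\le s$.*

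A side remark concerns the variant VI$^-$, in which all choices use the color $\ominus$. It is stated to be complete by Konczak et al., but it is not. The program
$$a\leftarrow \mathit{not}\ a'\qquad b\leftarrow \mathit{not}\ b'\qquad a'\leftarrow b,\mathit{not}\ a\qquad b'\leftarrow a,\mathit{not}\ b$$
has the answer sets $\{a,b\}$, $\{a,b'\}$ and $\{a',b\}$. Every rule takes both colors among them, so no operator that preserves answer sets can extend the empty coloring. The first choice then gives $\ominus$ to one of the first two rules, and $\{a,b\}$ is lost. Theorem 3.1 is not affected.

The room for improving Theorem 3.1 is limited by the following quantity.

**Definition 3.2.** Let $M_{p,q}(s)$ be the largest number of answer sets $X$ with $s(X)\le s$ that a $(p,q)$-program can have. The *base* of $(p,q)$-programs is
$$\beta(p,q)=\lim_{s\to\infty}M_{p,q}(s)^{1/s}.$$

Disjoint unions give $M_{p,q}(s+s')\ge M_{p,q}(s)M_{p,q}(s')$. Hence the limit exists, and $M_{p,q}(s)\le\beta(p,q)^s$ for all $s$.

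**Theorem 3.2.** *Let $\Pi$ be a logic program, and let $g(X)$ be the number of generating rules of $X$.*

*Then, summing over all answer sets,*
$$\sum_X\binom{s(X)}{g(X)}^{-1}\le1 .$$

**Example 2.** Let $S$ range over the subsets of $\{1,\dots,s-1\}$ of size $\lfloor (s-1)/2\rfloor$. Take the rules
$$x_i\leftarrow\{\mathit{not}\ z_S\mid i\notin S\}\quad(1\le i<s),\qquad\qquad z_S\leftarrow\{x_i\mid i\in S\}.$$
For each $S$, the set $\{x_i\mid i\in S\}\cup\{z_S\}$ is an answer set. It supports the $s-1$ rules of the first kind and one of the second.

Theorem 3.2 and Example 2 settle the unrestricted case up to a factor of two.

**Corollary 3.3.** *For $s\ge1$, we have*
$$\tfrac12\binom{s}{\lfloor s/2\rfloor}\le M_{\infty,\infty}(s)\le\binom{s}{\lfloor s/2\rfloor}.$$

## 4 Programs with short bodies

Example 2 has long positive bodies and exponentially long negative ones. Splitting bodies by auxiliary atoms does not preserve its effect, because the auxiliary rules count towards the support size.

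### 4.1 Lower bounds

The following is our main result. An atom is *private* to an answer set if it belongs to that answer set and to no other.

**Theorem 4.1.** *There is an absolute constant $d$ with the following property. Let $k\ge1$, and let $(p,q)$ be either $(2,d(k+1))$ or $(\infty,k+1)$.*

*Then, for arbitrarily large $s$, there is a $(p,q)$-program such that*

1. *every answer set has support size at most $s$ and contains a private atom;*
2. *there are at least $2^{(1-2^{-k})s}$ answer sets.*

Taking disjoint copies of one such program gives a family of linear size.

**Corollary 4.2.** *For every $\varepsilon\in(0,1)$, there are $q=O(\log(2/\varepsilon))$ and, for infinitely many $s$, a $(2,q)$-program of size $O_\varepsilon(s)$ with at least $2^{(1-\varepsilon)s}$ answer sets, all of support size at most $s$.*

On these programs, the tree of Theorem 3.1 finds all answer sets with at most $2^s$ leaves. Any search tree that lists the answer sets at separate leaves needs at least $2^{(1-\varepsilon)s}$.

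Let us describe the idea of the construction. Almost every supported rule has to behave like an independent coin toss between generating and blocked. This meets two obstacles.

First, the program must derive blocking atoms for exactly the rules that were left out, although positive bodies only detect atoms that are present. Example 2 does so by listing all present atoms in one body. With bodies of length two, listing $m$ atoms takes at least $m-1$ further generating rules. These must be coin tosses too, and their heads must be listed in turn. We arrange them in random layers, so that listing 56 atoms leaves at most 51 new ones to be listed separately. The process therefore ends, and only a vanishing fraction of its supported rules is wasted.

Second, short negative bodies require linearly many blocking atoms, which must also be derived by coin tosses. We allow $k$ attempts for each, with different heads. The fraction $2^{-k}$ that fails every attempt is derived without a toss. This is the loss in the exponent.

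Our proof gives $d=2^{20000}$, and we have not tried to optimize this value. The constant in $O_\varepsilon(s)$ is also very large.

### 4.2 Upper bounds

The next two results show that Theorem 4.1 needs both its second positive atom and its growing negative bodies.

**Theorem 4.3.** *Let $\Pi$ be a $(1,\infty)$-program.*

*Then, summing over all answer sets, $\sum_X 1.98^{-s(X)}\le1$.*

Even one positive atom raises the base above $3^{1/3}$. In Example 1, we have $4\cdot1.45^{-4}+1.45^{-6}>1$. The union of $t$ disjoint copies therefore has at least $1.45^s/(2t+1)$ answer sets of some common support size $s\in[4t,6t]$. Hence $\beta(1,2)\ge1.45$.

**Theorem 4.4.** *Let $q\ge1$ be finite.*

*Then,*
$$\beta(\infty,q)\le 2\exp\left(-\frac1{4000\,q^4\,4^q}\right).$$

### 4.3 Summary

Theorems 4.1, 4.3 and 4.4 combine as follows.

**Corollary 4.5.** *We have $\beta(p,q)=2$ iff $p\ge2$ and $q=\infty$. Moreover, $\beta(p,q)=2-2^{-\Theta(q)}$ as $q\to\infty$, uniformly for $2\le p\le\infty$.*

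| Positive atoms | At most $q$ negative atoms, $q\ge2$ | Any number of negative atoms |
|---|---|---|
| $p=0$ | $3^{1/3}$ | $3^{1/3}$ |
| $p=1$ | between $1.45$ and $1.98$ | between $1.45$ and $1.98$ |
| $2\le p\le\infty$ | $2-2^{-\Theta(q)}$ | $2$ |

*Table 1. The base $\beta(p,q)$. The first row is due to Cholewiński and Truszczyński (1999).*

## 5 Deciding existence

By Theorem 3.1, the existence of an answer set of support size at most $s$ can be decided in time $2^s\|\Pi\|^{O(1)}$. Counting answer sets does not exclude a faster decision procedure, so we give a reduction.

The Strong Exponential Time Hypothesis (Impagliazzo and Paturi 2001) says that there is no $\delta>0$ such that, for every $w$, satisfiability of $w$-CNF formulas with $n$ variables is decidable in time $O(2^{(1-\delta)n})$.

**Theorem 5.1.** *For every $\varepsilon\in(0,1)$, there is $q=O(\log(2/\varepsilon))$ with the following property. Suppose that an algorithm decides, in time $2^{(1-\varepsilon)s}\|\Pi\|^{O(1)}$, whether a $(2,q)$-program $\Pi$ has an answer set, given a number $s$ that bounds the support size of all its answer sets.*

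*Then, for every $w$, satisfiability of $w$-CNF formulas is decidable in time $O(2^{(1-\varepsilon/4)n})$.*

Under the hypothesis, depth-bounded strategy VI thus has the best possible base among all algorithms for this problem.

## 6 Discussion and related work

The closest earlier result is that of Cholewiński and Truszczyński (1999), which extends the bound of Moon and Moser (1965) on maximal independent sets to logic programs. When all rules are counted, the extremal base is attained without any positive body atoms. Table 1 shows that positive bodies become decisive once only supported rules are counted. We know of no earlier bound in the support size other than $2^s$.

Lonc and Truszczyński (2004) bound the number of answer sets, and the time to compute them, in terms of the number of atoms. They obtain bases below 2 for rules of bounded length. These bounds do not transfer to our parameter, since a program may have many more atoms than any answer set has supported rules. It is also instructive to compare with $w$-CNF formulas, which have at most $2^{n-n/w}$ isolated solutions (Paturi et al. 1999). There the saving is inversely proportional to the clause length, whereas here it is exponentially small in the rule length.

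Exponential lower bounds for answer set solvers are known from proof complexity (Anger et al. 2006; Järvisalo and Oikarinen 2008; Gebser and Schaub 2013). They concern refutations in particular calculi and do not determine the base. Corollary 4.2 does determine it and holds for every method, but concerns enumeration. Our bound for the decision problem is conditional.

Several ideas in the proofs come from elsewhere. Theorem 3.2 is an application of the set-pair inequality of Bollobás (1965). Detecting absent atoms by positive tests on sets of fixed size is the idea behind slice functions (Berkowitz 1982). The random layers of Appendix B resemble the two-parent ancestry model of Chang (1999). Lemma A.4 is a weighted form of Wood's (2011) proof of the Moon–Moser bound.

## 7 Conclusion

The bound $2^s$ for support-driven search has the right base, even for programs with two positive atoms per body. This holds unconditionally for enumeration, and under the Strong Exponential Time Hypothesis for deciding existence.

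The exact value of $\beta(1,\infty)$ remains open, as does the constant in the exponent of $2^{-\Theta(q)}$. Theorems 4.3 and 4.4 bound the number of answer sets, and we have not shown that coloring strategies attain these bounds.

## Appendix A Auxiliary results

**Lemma A.1** (Bollobás 1965). *Let $(A_i,B_i)$ be finitely many pairs of finite sets such that $A_i\cap B_j=\emptyset$ iff $i=j$. Then, $\sum_i\binom{|A_i|+|B_i|}{|A_i|}^{-1}\le1$.*

**Lemma A.2** (Azuma 1967). *Let a martingale start at 0 and have increments of absolute value at most $B$. Then, its value after $n$ steps is at least $n$ with probability at most $\exp(-n/(2B^2))$.*

**Lemma A.3.** *Make $t\le2K$ independent uniform draws from $K$ objects. Then, with probability $1-e^{-\Omega(K)}$, at least $(1-e^{-t/K}-0.002)K$ different objects are drawn.*

*Proof.* The expected number is at least $(1-e^{-t/K})K$, and each draw affects the number by at most one. By the bounded differences inequality (McDiarmid 1989), a shortfall of $\lambda$ has probability at most $e^{-2\lambda^2/t}$. ∎

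**Lemma A.4.** *Let a finite undirected graph have vertex weights $u_v\ge0$ with sum $U$. Then, $\sum_I\prod_{v\in I}u_v\le e^{U/e}$, where $I$ ranges over the maximal independent sets.*

*Proof.* We use induction, the empty graph being trivial. Choose a closed neighborhood $N[v]$ of least weight $W$. Every $I$ contains some $w\in N[v]$, and $I\setminus\{w\}$ is a maximal independent set of the graph without $N[w]$. The sum is therefore at most $We^{(U-W)/e}$. Finally, $We^{-W/e}\le1$. ∎

## Appendix B Modules

The programs of Theorem 4.1 consist of copies of one component. Its *jobs* are placeholders for blocking atoms, which are supplied in Appendix C.

**Definition B.1.** Let $k\ge1$, and let $m$ be a multiple of $2^k$. A *module* consists of a basic program $Q$, a set $J(r)$ of *jobs* for each $r\in Q$, a number $s_0\ge m$, and a family of sets of atoms, called *runs*.

Its atoms are a *start atom* $\sigma_0$, *inputs* and *gates*. The inputs form disjoint sets $I_0,\dots,I_{k-1}$ with $|I_i|=m/2^i$. We require the following, for every run $D$.

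- **M1.** No rule has head $\sigma_0$, no two rules have the same head, and every body contains $\sigma_0$ or a gate.
- **M2.** $D$ contains $\sigma_0$ and exactly half of each $I_i$. All of $D$ is derivable from $\sigma_0$ by rules with heads in $D$.
- **M3.** $D$ supports at most $s_0$ rules.
- **M4.** $D$ contains a gate $\mathit{top}(D)$ that belongs to no other run.
- **M5.** There is a set $Z(D)$ of $m$ jobs such that a rule $r$ supported by $D$ has its head in $D$ iff $J(r)\cap Z(D)=\emptyset$.

For M5 it suffices to find at most $m$ jobs, since we can pad with jobs that belong to no rule.

**Theorem B.1.** *Fix $k\ge1$. For infinitely many $m$, there are modules of each of the following kinds with at least $2^{s_0-o(m)}$ runs:*

1. *modules in which $|J(r)|\le1$ for all rules;*
2. *modules in which bodies have at most two atoms and $|J(r)|\le d=2^{20000}$ for all rules.*

*Proof.* Let $I$ be the set of inputs, so that $m\le|I|\le2m$. Call $Y\subseteq I$ *balanced* if it contains exactly half of each $I_i$. There are $2^{|I|-o(m)}$ balanced sets. In both constructions, each input $y$ has the rule $y\leftarrow\sigma_0$.

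For the first kind, add a gate $t_Y$ and a rule $t_Y\leftarrow\sigma_0,Y$ for each balanced $Y$. The runs are the sets $\{\sigma_0,t_Y\}\cup Y$, and $s_0=|I|+1$. Give each input rule a job of its own and the other rules none. The jobs of the at most $m$ inputs outside $Y$ satisfy M5.

For the second kind, let $K$ be a large multiple of $2^k$, and put
$$L=K^2,\qquad H=K^7,\qquad m=K^{20}.$$

**Step 1: A random process.** Gates are formal terms. A gate $(t,a,b)$ has the *parents* $a,b$ and the rule $(t,a,b)\leftarrow a,b$. A gate $(t,a,i)$ with a number $i$ has the single parent $a$ and the rule $(t,a,i)\leftarrow a$. Every atom *knows* itself, and a gate also knows everything its parents know. What a gate knows thus depends only on the term.

The process builds a set $D$ and maintains a *control atom* $\sigma$. Initially $\sigma=\sigma_0$ and $D=\{\sigma_0\}\cup Y$, for a uniformly random balanced $Y$. A member of $D$ is *unknown* if $\sigma$ does not know it. A *class* is either $Y$ or the set of gates added in specified steps.

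Step $t$ is of one of four types. It has a set of *candidates* and adds some of them to $D$.

| Type | Candidates | Added to $D$ |
|---|---|---|
| seed | $(t,\sigma,i)$ with $1\le i\le K$ | all |
| fetch from class $A$ | $(t,a,b)$ with $a$ added in step $t-1$ and $b\in A$ unknown | a uniformly random $K$-subset |
| mix | $(t,a,b)$ with $a,b$ added in step $t-1$ | a uniformly random $K$-subset |
| collect from class $A$ | $(t,\sigma,b)$ with $b\in A$ unknown | the least in a fixed order, which becomes $\sigma$ |

Fetch and mix steps are called *random steps*.

A *wave on $A$* begins with a seed step, followed by $L$ pairs of a fetch from $A$ and a mix. These steps add *layers* $0,\dots,2L$ of $K$ gates each. The wave ends with $K$ collect steps from layer $2L$, after which that layer is known.

To *clear* a class $A$, count its unknown members. If there are at least $H$, run a wave on $A$. If there are fewer, but at least one, make one collect step from $A$. Repeat until the count is zero.

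The process first clears $Y$, and the waves used for this form generation 1. Suppose generation $g$ is complete. For $j=2L-1,\dots,0$ in this order, the process clears the class consisting of the layers $j$ of all its waves. The waves used for this form generation $g+1$. The process stops at the first empty generation.

A wave on $A$ is *good* if:

- **G1.** the $KL$ members of $A$ used as parents of its added fetch gates are distinct;
- **G2.** at most $0.51KL$ gates in layers $0,\dots,2L-1$ have no child in the next layer;
- **G3.** at least $0.56KL$ of its fetch gates are known when it ends.

We abort the process after the first wave that is not good.

**Step 2: Given the past, a wave is good with probability at least $1/2$.** The unknown members of $A$ do not change during the random steps of the wave, and there are at least $H$ of them. Hence G1 fails with probability at most $(KL)^2/H=1/K$.

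Number the gates of each layer in random order, and describe each parent in the preceding layer by its number. In this description, the random steps are independent. Each consists of $K$ independent uniform draws from at least $K^2$ candidates, conditioned on being distinct. That condition has probability at least $1/2$, so it at most doubles the failure probability in Lemma A.3.

A fetch layer makes $K$ draws from the preceding layer, and a mix layer makes $2K$. By Lemma A.3, they leave at most $0.37K$ and $0.14K$ gates childless, respectively, except with probability $e^{-\Omega(K)}$. This gives G2.

Call a gate *live* if it lies in layer $2L$ or is a parent of a live gate in the next layer. Live gates are known when the wave ends. Which numbers in a layer are live depends only on later steps, so we can apply Lemma A.3 backwards, layer by layer. We have
$$1-e^{-0.84}>0.568,\qquad 1-e^{-0.56}>0.428 .$$
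Thus, except with probability $e^{-\Omega(K)}$, a mix layer with at least $0.42K$ live gates is preceded by a fetch layer with at least $0.56K$. In turn, such a fetch layer is preceded by a layer with at least $0.42K$. This gives G3. A union bound over the $2L$ layers proves the claim for large $K$.

**Step 3: The process is short.** Let $w_g$ be the number of good waves in generation $g$. By G1 and G3, a good wave on $A$ makes at least $0.56KL$ unknown members of $A$ known. In particular, $0.56KL\,w_1\le m$.

When the clearing of the layers $j$ of a generation begins, its layers $j+1$ are entirely known, and so are their parents. Only childless gates of the class can still be unknown. By G2,
$$0.56\,w_{g+1}\le0.51\,w_g .$$
Hence there are $O(\log m)$ generations and at most $W=20m/(KL)$ good waves. By Step 2, the process finishes without abortion with probability at least $2^{-W-1}=2^{-o(m)}$. We call the resulting sets $D$ *histories*.

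A history has at most $2LW=40m/K$ random steps. The seed and collect steps inside waves have at most $W(K+K^2)=o(m)$ candidates in total. Each of the $O(L\log m)$ cleared classes accounts for at most $H^2$ further candidates of collect steps, which is again $o(m)$ in total. The final control atom knows all of $D$ and nothing else.

**Step 4: Fixing the schedule.** The *schedule* of a history is the sequence of counts obtained while clearing classes. It has $W+O(HL\log m)=O(m/K^3)$ entries at most, each at most $m$. So there are $2^{o(m)}$ schedules. Fix one for which the process yields a history with probability $2^{-o(m)}$, and consider only histories with this schedule.

The schedule determines the type of each step, the steps that make up each class, and the number $P_t$ of candidates in each random step $t$. Let $R$ be the number of random steps. All our histories are equally likely, so their number is at least
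$$2^{|I|-o(m)}\prod_{t\text{ random}}\binom{P_t}{K}.\tag{1}$$
Let $\mathit{top}(D)$ be the final control atom of $D$. It determines $D$, and each history has exactly one gate from the last step. This gives M4.

Let $G$ be the set of gates that are candidates in at least one of our histories. We claim:

> $(*)$ If all parents of a gate in $G$ lie in a history $D$, then that gate is a candidate in $D$.

Let the gate be a candidate in step $t$ of a history $D'$, and let $\sigma$ be the control atom of $D'$ at that step. The first parent of the gate knows $\sigma$. Since $D$ is closed under parents, $\sigma\in D$. Each collect step adds only one gate, so $\sigma$ is also the control atom of $D$ at step $t$. Apart from the parents' membership in $D$, candidacy depends only on the steps in which they were added, or on their being inputs, and on what $\sigma$ knows. These data agree in $D$ and $D'$, which proves $(*)$.

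**Step 5: Thinning.** Keep each gate of $G$ that belongs to a random step $t$ independently with probability $2K/P_t$. Keep all other gates of $G$. Let $Q$ consist of the input rules and the rules of the kept gates.

A history *survives* if, in each random step, exactly $2K$ of its candidates are kept, including the $K$ that it adds. The number of kept candidates is binomial with mean and mode $2K$. By Markov's inequality it is below $4K$ with probability at least $1/2$, so it equals $2K$ with probability at least $1/(8K)$. Given this, the added gates are all kept with probability $\binom{2K}{K}/\binom{P_t}{K}$.

Different steps have disjoint sets of candidates. By (1), the expected number of survivors is at least
$$2^{|I|-o(m)}\left(\frac1{8K}\binom{2K}{K}\right)^{R}=2^{|I|+2KR-o(m)},$$
where we use $R\log K=o(m)$. Fix an outcome with at least this many survivors, and take them as runs.

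Conditions M1 and M2 hold by construction. By $(*)$, a run supports only the input rules and the rules of its kept candidates. Hence M3 holds with
$$s_0=|I|+2KR+o(m)\le100m,$$
and there are at least $2^{s_0-o(m)}$ runs.

**Step 6: Jobs.** Put $\ell=20000$. Assign to each rule, independently and uniformly, a *slot* $(\gamma,i)$ with $1\le\gamma\le m/2$ and $1\le i\le\ell$. A rule $r$ in this slot gets a job $z_r$ of its own and all jobs $z_{\gamma,T}$ with $i\in T\subseteq\{1,\dots,\ell\}$. Thus $|J(r)|\le d$.

Fix a run $D$. Call a supported rule *used* if its head lies in $D$, and *unused* otherwise. Let $T_\gamma$ be the set of $i$ for which slot $(\gamma,i)$ holds no used rule. Let $Z(D)$ consist of the $m/2$ jobs $z_{\gamma,T_\gamma}$, together with $z_r$ for each unused rule $r$ that shares its slot with a used one. This set meets $J(r)$ for every unused rule and for no used rule.

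There are at most $(50m)^2$ pairs of a used and an unused rule, and there are $10^4m$ slots. The expected number of jobs $z_r$ in $Z(D)$ is therefore at most $m/4$. So $|Z(D)|\le m$ with probability at least $1/2$. Some assignment of slots thus gives M5 for at least half of the runs. We discard the others. ∎

## Appendix C Proofs

### C.1 Section 3

*Proof of Theorem 3.1.* Follow the branch that colors each selected rule as in the admissible coloring of $X$. Every coloring $C$ on this branch extends to that coloring, so $\mathit{head}(C_\oplus)\subseteq X$. The selected rules are therefore distinct rules supported by $X$. A choice is available until the coloring is total, which thus happens after at most $s(X)$ choices. ∎

*Proof of Theorem 3.2.* Let $A_X$ be the set of generating rules of $X$, and let $B_X$ be the set of its other supported rules. For different answer sets $X$ and $Y$ we have $X\not\subseteq Y$, and hence $A_X\not\subseteq A_Y$.

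Order $A_X$ as in Section 2, and take its first rule outside $A_Y$. Its positive body consists of heads of rules in $A_Y$, so the rule lies in $B_Y$. Lemma A.1 now applies to the pairs $(A_X,B_X)$. ∎

### C.2 Section 4

*Proof of Theorem 4.1.* Take a module from Theorem B.1, of the first kind if $p=\infty$ and of the second if $p=2$.

**The program.** We arrange copies of the module in a tree with $N$ levels. Each copy has its own gates and jobs. For every job $z$, introduce atoms $z^0,\dots,z^k$. Each rule $r$ of a copy receives the negative body
$$\{z^i\mid z\in J(r),\ 0\le i\le k\}.$$

Each copy is handed $m/2^i$ *open jobs of age $i$*, for $0\le i<k$. Its input set $I_i$ consists of the atoms $z^i$ for the open jobs $z$ of age $i$. The root is handed fresh jobs, and its start atom is made a fact.

A run $D$ of a copy *leaves* the jobs in $Z(D)$ with age 0. It also leaves each open job $z$ of age $i$ with $z^i\notin D$, now with age $i+1$. By M2, it leaves exactly $m/2^i$ jobs of age $i$, for $0\le i\le k$.

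If the copy is not on the last level, it has one child for each run $D$. The child has the start atom $\mathit{top}(D)$ and is handed the jobs of age below $k$ left by $D$. For each left job $z$ of age $k$, we add the *closing rule*
$$z^k\leftarrow \mathit{top}(D).$$
On the last level, we add this rule for all of the at most $2m$ jobs left by $D$.

**Its intended answer sets.** A branch $\pi$ is a sequence of runs $D_1,\dots,D_N$, beginning in the root, with each run taken in the child belonging to its predecessor. Let $X_\pi$ consist of these runs and the heads of their closing rules. We make three observations.

1. The atoms of the $j$-th copy on $\pi$ that lie in $X_\pi$ are exactly those of $D_j$. For inputs, this holds because an atom $z^i$ with $i<k$ is an input of at most one copy on $\pi$ and is the head of no closing rule.
2. A job $z$ belonging to the $j$-th copy has one of its atoms in $X_\pi$ iff $z\in Z(D_j)$. Indeed, exactly these jobs are passed on, and each is passed on until one of its atoms is derived.
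3. A copy off the branch has neither its start atom nor any gate in $X_\pi$, by M4. By M1, none of its rules is supported. Closing rules of runs off the branch are not supported either.

By M5, the generating rules of $X_\pi$ are therefore the fact, the rules of the $j$-th copy with heads in $D_j$, and the closing rules of the runs $D_j$. By M2, they derive $X_\pi$ level by level. So $X_\pi$ is an answer set. The atom $t_\pi=\mathit{top}(D_N)$ lies in no $X_{\pi'}$ with $\pi'\ne\pi$.

**Excluding other answer sets.** Take new atoms $\mathit{ok}$ and $f$. For all branches $\pi$ and all old atoms $a\notin X_\pi$, add
$$\mathit{ok}\leftarrow t_\pi\qquad f\leftarrow\mathit{not}\ \mathit{ok},\mathit{not}\ f\qquad f\leftarrow t_\pi,a,\mathit{not}\ f .$$
Each $X_\pi\cup\{\mathit{ok}\}$ is an answer set and supports two of the new rules. Conversely, no answer set contains $f$. Every answer set thus contains $\mathit{ok}$, and hence some $t_\pi$. It is then a subset of $X_\pi\cup\{\mathit{ok}\}$, and therefore equal to it.

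**Counting.** The bodies have the required lengths. All support sizes are at most
$$s=N(s_0+2^{-k}m)+2m+3,$$
and there are at least $2^{N(s_0-o(m))}$ answer sets. Since $m\le s_0$, the binary logarithm of their number, divided by $s$, is at least
$$\frac{1-o(1)}{1+2^{-k}+5/N}.$$
This exceeds $1-2^{-k}$ for large $m$ and $N$. ∎

*Proof of Theorem 4.3.* Consider the rooted tree of all sequences $(r_1,\dots,r_j)$ of rules with $j\le|\Pi|+1$, $\mathit{body}^+(r_1)=\emptyset$ and $\mathit{body}^+(r_{i+1})=\{\mathit{head}(r_i)\}$. Its root is the empty sequence. Let $c(v)$ be the number of children of a node $v$. Two different non-root nodes *conflict* if their last rules have the same head, or if the head of one of these rules occurs in the negative body of the other.

Subtrees below always contain the root. For a subtree $T$, let $\partial T$ be the set of nodes outside $T$ whose parent is in $T$. Let $\lambda(T)$ be its number of non-root leaves, and put $s(T)=\sum_{v\in T}c(v)$.

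Given an answer set $X$, order its generating rules as in Section 2 and select the first rule for each atom. This yields a subtree $T_X$ with one non-root node per atom of $X$, and $s(T_X)=s(X)$. No two nodes of $T_X$ conflict. Every node of $\partial T_X$ conflicts with a node of $T_X$, because its last rule is blocked or has its head in $X$.

Put $x=1/1.98$. For each set $E$ of non-root leaves of $T_X$, assign to the pair $(X,E)$ the weight
$$x^{s(X)}(2/5)^{|E|}(3/5)^{\lambda(T_X)-|E|}.$$
For fixed $X$, these weights sum to $x^{s(X)}$. Let $T=T_X\setminus E$. Since $\lambda(T)\le\lambda(T_X)$, the weight is at most
$$x^{s(T)}(3/5)^{\lambda(T)}\prod_{v\in E}\tfrac23x^{c(v)} .$$

The pair $(T,E)$ determines $X$. Moreover, $E$ is a maximal conflict-free set among those nodes of $\partial T$ that conflict with no node of $T$. With $\mu(v)=\exp(2x^{c(v)}/(3e))$, Lemma A.4 gives
$$\sum_Xx^{s(X)}\le\sum_Tx^{s(T)}(3/5)^{\lambda(T)}\prod_{v\in\partial T}\mu(v).\tag{2}$$

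For a non-root node $v$, define
$$F(v)=\mu(v)+x^{c(v)}\Big(\prod_uF(u)-\tfrac25\prod_u\mu(u)\Big),$$
where $u$ ranges over the children of $v$. The first summand accounts for $v\in\partial T$. The second accounts for $v\in T$, with the factor $3/5$ if $v$ is a leaf. The right side of (2) thus equals the product of $xF(v)$ over the children of the root.

We show by induction from the leaves that $xF(v)\le0.98$. Write $c=c(v)$. By convexity, $1\le\mu(v)\le1+0.28x^c$. Hence
$$F(v)\le1-0.12x^c+0.98^c .$$
For $c=0,1,2,3$, the right side is at most $1.88$, $1.92$, $1.93$ and $1.93$. For $c\ge4$, it is at most $1+0.98^4<1.93$. Since $1.93x<0.98$, the induction is complete, and (2) is at most 1. ∎

*Proof of Theorem 4.4.* Put $\Delta=30q^2$ and $B=1+\Delta2^q$. Fix an order of the rules and of the atoms. Let $X$ be an answer set with $s(X)\le s$. Call an atom *heavy* if it lies in $X$ and occurs in the negative bodies of more than $\Delta$ rules supported by $X$. Let $h$ be the number of heavy atoms.

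**Encoding.** Start with $T=\emptyset$. Repeatedly process the first unprocessed rule $r$ with $\mathit{body}^+(r)\subseteq T$, as follows.

1. Write $q$ *flags*, marking those heavy atoms of $\mathit{body}^-(r)$ that have not been marked before.
2. Skip $r$ if its negative body contains a marked atom or an atom of $T$, or if its head has already been tested.
3. Otherwise *test* its head: write one *test bit* saying whether the head lies in $X$, and if so add it to $T$.

We always have $T\subseteq X$, and a generating rule is skipped only if its head is already in $T$. So the procedure ends with $T=X$, having processed exactly the supported rules. The flags and test bits thus determine $X$.

We pad the flags with zeros to length $qs$. They contain $h$ ones. At least $h\Delta/q$ rules are skipped, so the number $n$ of tests is at most $s-30qh$.

**Counting test strings.** Fix the flags, and run the procedure on $n$ independent fair test bits. We place fair bets on the outcome "true". All stakes are zero once the procedure has stopped or run out of flags.

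One player stakes 1 on every test. In addition, whenever the test made for a rule $r$ comes out false, a new player enters. This player bets on each later test of an atom in $\mathit{body}^-(r)$, provided that the atom occurs in the negative bodies of at most $\Delta$ rules processed so far. The player's successive stakes are $2,4,8,\dots$, and the player leaves after the first win, with net gain 2.

Each entering player bets at most $q$ times, and at most $\Delta$ of them bet on any one test. The total gain is therefore a martingale with increments bounded by $B$.

Now suppose that the flags and bits encode $X$. If the test for $r$ comes out false, then $r$ is blocked by some $z\in X$. As $r$ was not skipped, $z$ is not heavy and is not yet in $T$. So $z$ is tested later and comes out true, and the player for $r$ wins at that test or earlier.

The total gain is consequently $n_{\rm true}-n_{\rm false}+2n_{\rm false}=n$. By Lemma A.2, at most $\rho^n$ test strings of length $n$ encode an answer set together with the given flags, where $\rho=2e^{-1/(2B^2)}\ge1.9$.

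Summing over the flags and over $n$, we obtain
$$M_{\infty,q}(s)\le\sum_h\binom{qs}{h}\,3\rho^{\,s-30qh}=3\rho^s(1+\rho^{-30q})^{qs}.$$
We have $4B^2\le3844\,q^44^q$ and $3844\,q^54^q\le1.9^{30q}$. Hence $q\rho^{-30q}\le1/(4B^2)$, and
$$M_{\infty,q}(s)\le3\cdot2^se^{-s/(4B^2)} .$$
Taking $s$-th roots proves the theorem. ∎

### C.3 Section 5

*Proof of Theorem 5.1.* Let $k$ be least with $2^{-k}\le\varepsilon/8$, and put $q=d(k+1)$. By Theorem 4.1, there is a fixed $(2,q)$-program $\Pi_0$ with at least $2^b$ answer sets, all of support size at most $s_1$, where $b$ is an integer with $s_1+1\le(1+\varepsilon/2)b$. Select a private atom in each answer set.

Given a $w$-CNF formula with $n$ variables, divide the variables into $\lceil n/b\rceil$ blocks of at most $b$ variables. Take a disjoint copy of $\Pi_0$ for each block. Associate with each selected atom $t$ of the copy an assignment $\alpha_t$ to the block, so that all assignments occur. Arrange the blocks in $g$ groups of at most $n/g+2b$ variables, for a constant $g$ chosen below.

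Introduce an atom $[\alpha]$ for each assignment $\alpha$ whose domain is an initial sequence of blocks of one group, or a union of at most $w$ groups. Add the fact $[\emptyset]$ and the following rules, where $f'$ is a new atom:

1. $[\alpha\cup\alpha_t]\leftarrow[\alpha],t$, where $\alpha$ covers an initial sequence of a group and $t$ belongs to its next block;
2. $[\alpha\cup\alpha']\leftarrow[\alpha],[\alpha']$, where $\alpha$ covers between 1 and $w-1$ groups and $\alpha'$ covers one group later than all of these;
3. $f'\leftarrow[\alpha],\mathit{not}\ f'$, whenever $\alpha$ falsifies a clause.

A choice of one answer set per copy determines a total assignment. The rules of the first two kinds derive exactly its restrictions to the listed domains, with one supported rule per nonempty domain. Every clause lies within at most $w$ groups. The choice therefore extends to an answer set iff the assignment satisfies the formula, and in that case no rule of the third kind is supported. All answer sets arise in this way, since the added heads do not occur in the copies.

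All support sizes are thus at most
$$s=(s_1+1)\lceil n/b\rceil+2^g+1\le(1+\varepsilon/2)n+O(1).$$
The program can be written down in time $2^{wn/g}n^{O(1)}$.

Let $c\ge1$ be the exponent of $\|\Pi\|$ in the assumed running time, and choose $g\ge8cw/\varepsilon$. The total time is then at most
$$2^{(1-\varepsilon/2)n+\varepsilon n/8}\,n^{O(1)}=O(2^{(1-\varepsilon/4)n}).\qquad∎$$

## References

Anger, C., Gebser, M., Janhunen, T., and Schaub, T. 2006. What's a head without a body? In *Proc. ECAI 2006*, 769–770.

Azuma, K. 1967. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal* 19, 357–367.

Berkowitz, S. 1982. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto.

Bollobás, B. 1965. On generalized graphs. *Acta Mathematica Academiae Scientiarum Hungaricae* 16, 447–452.

Chang, J. T. 1999. Recent common ancestors of all present-day individuals. *Advances in Applied Probability* 31, 1002–1026.

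Cholewiński, P. and Truszczyński, M. 1999. Extremal problems in logic programming and stable model computation. *Journal of Logic Programming* 38, 219–242.

Dal Palù, A., Dovier, A., Pontelli, E., and Rossi, G. 2009. GASP: Answer set programming with lazy grounding. *Fundamenta Informaticae* 96, 297–322.

Gebser, M. and Schaub, T. 2013. Tableau calculi for logic programs under answer set semantics. *ACM Transactions on Computational Logic* 14(2).

Gelfond, M. and Lifschitz, V. 1988. The stable model semantics for logic programming. In *Proc. ICLP/SLP 1988*, 1070–1080.

Impagliazzo, R. and Paturi, R. 2001. On the complexity of $k$-SAT. *Journal of Computer and System Sciences* 62, 367–375.

Järvisalo, M. and Oikarinen, E. 2008. Extended ASP tableaux and rule redundancy in normal logic programs. *Theory and Practice of Logic Programming* 8, 691–716.

Konczak, K., Linke, T., and Schaub, T. 2006. Graphs and colorings for answer set programming. *Theory and Practice of Logic Programming* 6, 61–106. arXiv:cs/0502082.

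Lefèvre, C. and Nicolas, P. 2009. A first order forward chaining approach for answer set computing. In *Proc. LPNMR 2009*, 196–208.

Lonc, Z. and Truszczyński, M. 2004. Computing stable models: worst-case performance estimates. *Theory and Practice of Logic Programming* 4, 193–231.

McDiarmid, C. 1989. On the method of bounded differences. In *Surveys in Combinatorics 1989*, 148–188.

Moon, J. W. and Moser, L. 1965. On cliques in graphs. *Israel Journal of Mathematics* 3, 23–28.

Paturi, R., Pudlák, P., and Zane, F. 1999. Satisfiability coding lemma. *Chicago Journal of Theoretical Computer Science*, article 11.

Weinzierl, A. 2017. Blending lazy-grounding and CDNL search for answer-set solving. In *Proc. LPNMR 2017*, 191–204.

Wood, D. R. 2011. On the number of maximal independent sets in a graph. *Discrete Mathematics and Theoretical Computer Science* 13(3), 17–20.
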